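# Exact Minimax Estimation of Well-Conditioned Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the condition number is a natural alternative to sparsity in high-dimensional covariance estimation. We determine how much such a bound allows one to achieve. For Gaussian data with $p/n\to\gamma$, we find the exact limiting minimax predictive risk over covariance matrices with condition number at most $\kappa$, for every $\gamma$ and $\kappa$. The main tool is a formula for the risk of optimal eigenvalue shrinkage as an explicit planar integral involving only the population spectrum. It reveals that this risk is concave in the spectrum when $\gamma\le1$. In that case we prove that the least favourable spectrum is unique and has finitely many atoms, and we find the sharp second-order term of the risk as $\kappa\to\infty$. When $\gamma\ge12$, a least favourable spectrum has exactly two atoms, however large $\kappa$ is. One estimator is asymptotically minimax for all $\kappa$ at once. The condition number-regularized maximum likelihood estimator is never asymptotically minimax, however it is tuned.

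**Keywords:** covariance estimation; condition number; minimax risk; predictive likelihood; least favourable prior; shrinkage; random matrices

## 1 Introduction

Let $x_1,\dots,x_n$ be independent $N_p(0,\Sigma)$ vectors, and write the sample covariance matrix as
$$S=\frac1n\sum_{k=1}^n x_kx_k^T=\sum_{i=1}^p l_iq_iq_i^T,\qquad l_1\ge\dots\ge l_p .$$
When $p$ is comparable to $n$, $S$ can be badly conditioned even though $\Sigma$ is not. Won, Lim, Kim and Rajaratnam (2013) therefore maximize the likelihood subject to $\mathrm{cond}(\Sigma)\le\kappa_{\max}$. Their solution $\hat\Sigma_{\rm cond}$ keeps the eigenvectors $q_i$ and truncates the $l_i$ to a data-dependent interval $[\tau,\kappa_{\max}\tau]$. They choose $\kappa_{\max}$ to minimize an estimate of the expected negative log-likelihood of a new observation. Up to centring and scaling, this *predictive risk* is the expectation of
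$$\mathcal L(\hat\Sigma,\Sigma)=p^{-1}\{\mathrm{tr}(\hat\Sigma^{-1}\Sigma)-\log\det(\hat\Sigma^{-1}\Sigma)\}-1 .$$

Their proposal raises a basic question: how well can $\Sigma$ be estimated if all we know is that it is well-conditioned? The answer is the minimax risk
$$M_{n,p}(\kappa)=\inf_{\hat\Sigma}\ \sup_{\mathrm{cond}(\Sigma)\le\kappa}\mathbf E\,\mathcal L(\hat\Sigma,\Sigma),$$
where the infimum is over all estimators. We find its limit for fixed $\kappa>1$ as $p/n\to\gamma\in(0,\infty)$.

### 1.1 Earlier risk results for eigenvalue shrinkage

The exact minimax theory of James and Stein (1961) uses invariance under the triangular group, which a condition number constraint destroys. Won et al. (2013) compare the risk of their estimator with that of $S$, but give no lower bound. Under a bound on the largest eigenvalue, Ma and Wu (2015) find minimax rates for norm losses up to constant factors, and Gupta et al. (2020) approach the minimax problem numerically.

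A second line of work fixes the population spectrum and finds the best shrinkage of the sample eigenvalues. See Ledoit and Péché (2011), Ledoit and Wolf (2018) and Ding, Li and Yang (2024), and, for spiked models, Donoho, Gavish and Johnstone (2018). For general spectra the resulting risks are integrals against the solution of the Marčenko–Pastur equation. Their dependence on the spectrum is thus implicit, and to our knowledge the least favourable well-conditioned spectrum has not been characterized.

Our results parallel the theory of the bounded normal mean. There the least favourable prior is finitely supported (Ghosh, 1964), has two atoms for short intervals (Casella and Strawderman, 1981), and leads to a second-order expansion for long ones (Bickel, 1981). That theory rests on concavity of the Bayes risk in the prior. This does not give concavity in the spectrum, because mixing two spectra is not the same as mixing two priors on $\Sigma$.

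### 1.2 The minimax risk under a condition number constraint

For $\omega=u+iv=re^{i\varphi}$ in the upper half-plane $\mathbb C^+$, and a distribution $H$ with compact support in $(0,\infty)$, put
$$k_s(\omega)=\frac{s^2}{|\omega-s|^2},\qquad U(\omega)=\gamma\int k_s(\omega)\,dH(s),\qquad dA=\frac4\pi\frac{v^2}{|\omega|^4}\,du\,dv=\frac4\pi\sin^2\!\varphi\,d\varphi\,\frac{dr}r .$$
Let $c(\gamma)=1+\gamma^{-1}(1-\gamma)\log|1-\gamma|$, with $c(1)=1$. Let $\mathcal P_\kappa$ be the set of distributions on $[1,\kappa]$. For $\gamma\le1$ our main result is
$$\lim M_{n,p}(\kappa)=c(\gamma)-\frac1\gamma\min_{H\in\mathcal P_\kappa}\int_{\mathbb C^+}(U-1)_+\,dA .\tag{1}$$
Since $U$ is linear in $H$, this is a convex optimization problem, with no fixed-point equation to solve. A similar formula holds for $\gamma>1$.

Section 2 derives the integral formula, and Section 3 proves the minimax theorem. Section 4 describes the least favourable spectra. Section 5 treats large $\kappa$ and the estimator $\hat\Sigma_{\rm cond}$.

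## 2 The optimal predictive risk

### 2.1 Derivation as a Bayes risk

Suppose that the eigenvalues of $\Sigma=\Sigma_p$ lie in $[1,\kappa]$ and that their empirical distribution $H_\Sigma$ converges weakly to $H$. Write $\nu=\gamma H$ and
$$z(\omega)=\omega+\int\frac{s\omega}{\omega-s}\,d\nu(s),\qquad\text{so that}\qquad \operatorname{Im}z=v(1-U).$$
We use the following known facts (Silverstein, 1995; Silverstein and Choi, 1995; Ledoit and Péché, 2011, Theorem 1.2 of the arXiv version).

**(F1)** The function $z$ maps $\{\omega\in\mathbb C^+:U<1\}$ conformally onto $\mathbb C^+$. Its inverse $\omega(\zeta)$ extends continuously, and without zeros, to $\mathbb R\setminus\{0\}$.

**(F2)** The measures $p^{-1}\sum\delta_{l_i}$ and $p^{-1}\sum(q_i^T\Sigma q_i)\delta_{l_i}$ converge weakly in probability to nonrandom limits $F$ and $\Delta$. The law $F$ has a continuous density on $(0,\infty)$. With $\underline F=(1-\gamma)\delta_0+\gamma F$,
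$$\int\frac{d\underline F(x)}{x-\zeta}=-\frac1{\omega(\zeta)},\qquad 1+\gamma\int\frac{d\Delta(x)}{x-\zeta}=\frac{\omega(\zeta)}\zeta .\tag{2}$$

Comparison with the case $\Sigma=I$ gives $l_1\le\kappa(1+\sqrt\gamma)^2+o_P(1)$ and $F(\{0\})=(1-1/\gamma)_+$. It also shows that $\underline F$ is supported away from zero when $\gamma>1$. In that case $\theta=-\omega(0)$ is the positive root of
$$\int\frac s{s+\theta}\,d\nu(s)=1.\tag{3}$$
The density $h=d\Delta/dF$ takes values in $[1,\kappa]$. Inverting (2) gives the Ledoit–Péché shrinkage function: $h(x)=|\omega(x)|^2/x$ for $x>0$, and $h(0)=\theta/(\gamma-1)$ if $\gamma>1$. Define
$$R_\gamma(H)=\int\log h\,dF-\int\log s\,dH(s).$$
This quantity is unchanged by rescaling $H$, and it vanishes at point masses.

**Lemma 1.** *Give $\Sigma$ the prior $O\Sigma_pO^T$, with $O$ a Haar orthogonal matrix. The posterior mean has the form $\bar\Sigma=\sum\bar d_iq_iq_i^T$. The empirical law of the pairs $(l_i,\bar d_i)$ converges in probability to the law of $(x,h(x))$ under $F$. For every estimator, the average risk satisfies*
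$$\mathbf E\,\mathcal L(\hat\Sigma,\Sigma)=\mathbf E\,\mathcal L(\bar\Sigma,\Sigma)+\mathbf E\,\mathcal L(\hat\Sigma,\bar\Sigma),\qquad \mathbf E\,\mathcal L(\bar\Sigma,\Sigma)\to R_\gamma(H).\tag{4}$$

*Proof.* See the Appendix.

Ding et al. (2024) prove convergence of the individual quantities $q_i^T\Sigma q_i$ for regular spectra and $\gamma\ne1$. We need all $H$ and $\gamma$, so we give a direct argument.

### 2.2 A geometric formula for the risk

**Theorem 1.** *If $\gamma\le1$, then*
$$R_\gamma(H)=c(\gamma)-\frac1\gamma\int(U-1)_+\,dA.\tag{5}$$
*If $\gamma>1$, then, with $\theta$ as in (3),*
$$R_\gamma(H)=c(\gamma)-\int\log\Big(1+\frac\theta s\Big)dH-\frac1\gamma\int\big\{(U-1)_+-(\gamma-1)\mathbf 1_{|\omega|<\theta}\big\}\,dA.\tag{6}$$
*The functional $R_\gamma$ is weakly continuous on $\mathcal P_\kappa$. It is concave if $\gamma\le1$. If $\gamma>1$, it is concave on each convex set defined by (3) with $\theta$ fixed.*

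*Proof.* See the Appendix.

The region $D=\{\omega\in\mathbb C^+:U>1\}$ is bounded, and $U$ decreases strictly along vertical lines. The boundary of $D$ is a familiar tool for describing limiting spectral densities (Silverstein and Choi, 1995; Biane, 1997). Theorem 1 shows that its interior measures the gain from shrinkage.

## 3 Adaptive minimax estimation

We use the sample-splitting estimator of Abadir, Distaso and Žikeš (2014) and Lam (2016). Let $q_1,\dots,q_p$ now be an orthonormal eigenbasis of the sample covariance matrix of the first $n-m$ observations, chosen by a scale-invariant rule. Set
$$\hat d_i=\frac1m\sum_{k>n-m}(q_i^Tx_k)^2,\qquad\hat\Sigma_{\rm split}=\sum_i\hat d_iq_iq_i^T .$$
If a well-conditioned estimate is required, let $\hat\lambda$ minimize $\sum(\lambda_i/\hat d_i-\log\lambda_i)$ subject to $\max\lambda_i\le\kappa\min\lambda_i$, and put $\hat\Sigma_\kappa=\sum\hat\lambda_iq_iq_i^T$. This is problem (22) of Won et al. (2013) with $l_i$ replaced by $1/\hat d_i$, so their algorithm solves it.

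**Theorem 2.** *Let $p/n\to\gamma\in(0,\infty)$, $m\to\infty$ and $m/n\to0$. For every $\kappa>1$ the following hold.*

1. *$M_{n,p}(\kappa)\to V(\kappa,\gamma):=\max_{H\in\mathcal P_\kappa}R_\gamma(H)$, with $R_\gamma$ given by (5) or (6).*
2. *$\limsup\ \sup_{\mathrm{cond}(\Sigma)\le\kappa}\{\mathbf E\,\mathcal L(\hat\Sigma_{\rm split},\Sigma)-R_\gamma(H_\Sigma)\}\le0$. Hence $\hat\Sigma_{\rm split}$ is asymptotically minimax without knowledge of $\kappa$.*
3. *If $\mathrm{cond}(\Sigma)\le\kappa$, then $\mathcal L(\hat\Sigma_\kappa,\Sigma)\le\mathcal L(\hat\Sigma_{\rm split},\Sigma)$ almost surely.*

*Proof.* See the Appendix.

## 4 Least favourable priors

Call a maximizer of $R_\gamma$ on $\mathcal P_\kappa$ a *least favourable spectrum*. By Lemma 1 and Theorem 2, combining it with Haar eigenvectors gives an asymptotically least favourable prior. Its structure is governed by
$$P(s)=\int_D(k_s-1)\,dA,\qquad s>0 .$$

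For the bounded normal mean, finite support follows from analyticity of the risk function. Here analyticity of $P$ is guaranteed only at real points where $U>1$, the value $U=\infty$ being allowed. This condition fails, for example, when the sample spectrum splits into clusters. The next lemma shows that it cannot fail at the optimum.

**Lemma 2.** *Let $\gamma\le1$ and $\operatorname{supp}H\subset[a,b]\subset(0,\infty)$. If every point of $\operatorname{supp}H$ minimizes $P$ over $[a,b]$, then $U>1$ throughout $[a,b]$.*

**Theorem 3.** *Let $\gamma\le1$ and $\kappa>1$. The least favourable spectrum is unique. It has finite support, containing $1$ and $\kappa$. It is the only $H\in\mathcal P_\kappa$ all of whose support points minimize $P$ over $[1,\kappa]$.*

When $p$ is much larger than $n$, the answer is simpler.

**Theorem 4.** *Let $\gamma\ge12$ and $\kappa>1$. Every least favourable spectrum has support $\{1,\kappa\}$. Thus*
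$$V(\kappa,\gamma)=\max_{0<q<1}R_\gamma\big((1-q)\delta_1+q\delta_\kappa\big).$$

*Proofs.* See the Appendix.

*Remark.* The constant 12 has not been optimized. For $1<\gamma<12$, Theorem 2 gives the minimax risk, but we have not proved that the maximizers have finite support.

## 5 Risk comparisons

### 5.1 Large condition numbers

**Theorem 5.** *Let $\kappa\to\infty$ with $\gamma$ fixed. If $\gamma\le1$, then*
$$V(\kappa,\gamma)=c(\gamma)-\frac{18\pi^2\{1-(1-\gamma)^{1/3}\}^3+o(1)}{\gamma\log^2\kappa},$$
*and the number of atoms of the least favourable spectrum is at least of order $\log^2\kappa$. If $\gamma>1$, then $V(\kappa,\gamma)/\log\kappa\to1-1/\gamma$.*

*Proof.* See the Appendix.

Thus the minimax risk stays bounded in $\kappa$ exactly when $\gamma\le1$. In that range the conclusion of Theorem 4 fails for large $\kappa$.

### 5.2 The condition number-regularized estimator

**Theorem 6.** *Let $\kappa_{\max}$ be chosen by any rule, possibly depending on the data and on $\kappa$. Put*
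$$V_{\rm cond}(\kappa,\gamma)=\liminf\ \sup_{\mathrm{cond}(\Sigma)\le\kappa}\mathbf E\,\mathcal L(\hat\Sigma_{\rm cond},\Sigma).$$

1. *$V_{\rm cond}(\kappa,\gamma)>V(\kappa,\gamma)$ for all $\kappa>1$ and $\gamma>0$.*
2. *$V_{\rm cond}(\kappa,1)\to\infty$ as $\kappa\to\infty$, whereas $V(\kappa,1)\le1$ for all $\kappa$.*

*Proof.* See the Appendix.

Truncation is therefore asymptotically minimax when applied to the held-out variances $\hat d_i$, but not when applied to the sample eigenvalues by constrained maximum likelihood.

## Appendix

### Proof of Lemma 1

Let $Q=(q_1,\dots,q_p)$ and $B=Q^T\Sigma Q$. Given the data, $B$ has density proportional to $\exp\{-\frac n2\sum l_i(B^{-1})_{ii}\}$ with respect to the invariant measure on the orbit of $\Sigma_p$. Invariance under sign changes makes its posterior mean diagonal.

An infinitesimal rotation in the $(i,j)$ plane changes $B_{ij}$ at rate $B_{jj}-B_{ii}$. It changes the log density at rate $-n(l_i-l_j)(B^{-1})_{ij}$. Integration by parts therefore gives
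$$\bar d_j-\bar d_i=n(l_i-l_j)\,\mathbf E\{B_{ij}(B^{-1})_{ij}\mid S\}.$$
Since $\|B\|_F\|B^{-1}\|_F\le\kappa p$, for every $\varepsilon>0$,
$$\frac1{p^2}\sum_{i,j}\frac{|\bar d_i-\bar d_j|}{|l_i-l_j|+\varepsilon}\le\frac{\kappa n}p.\tag{7}$$
We use (7) as a compactness criterion, in the spirit of Brezis (2002).

Taking conditional expectations in (F2) shows that $p^{-1}\sum\bar d_i\delta_{l_i}\to\Delta$ in probability. Pass to a subsequence along which this, and the convergence to $F$, hold almost surely. Let $(x,y)$ be distributed according to any limit point of the empirical law of $(l_i,\bar d_i)$. Then $x\sim F$ and $\mathbf E(y\mid x)=h(x)$. With $e(x)=\min_t\mathbf E(|y-t|\mid x)$, (7) implies
$$\int e(x)\int\frac{dF(x')}{|x-x'|+\varepsilon}\,dF(x)\le\frac\kappa\gamma .$$
As $\varepsilon\downarrow0$, the inner integral diverges at atoms of $F$ and at points of positive density, hence $F$-almost everywhere. So $e=0$ and $y=h(x)$ almost surely.

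The identity in (4) holds because $\det\Sigma$ is constant under the prior and the trace term is linear in $\Sigma$. Finally, $\mathbf E\,\mathcal L(\bar\Sigma,\Sigma)=p^{-1}(\mathbf E\sum\log\bar d_i-\log\det\Sigma_p)$, which tends to $R_\gamma(H)$ by bounded convergence. ∎

### Proof of Theorem 1

Let $\underline F_+$ be the restriction of $\underline F$ to $(0,\infty)$. It has mass $\min(\gamma,1)$ and density $\operatorname{Im}\omega/(\pi|\omega|^2)$. By definition,
$$\gamma R_\gamma(H)=\int(2\log|\omega(x)|-\log x)\,d\underline F_+-\int\log s\,d\nu+(\gamma-1)\log\frac\theta{\gamma-1},\tag{8}$$
where the last term is omitted if $\gamma\le1$.

*Step 1: the integral of $\log x$.* This step is standard. For $t>0$ put $\theta_t=-\omega(-t)$, so that $t/\theta_t=1-\int s(s+\theta_t)^{-1}d\nu$. Then
$$\int\log(x+t)\,d\underline F=\log\theta_t+\int\log(1+s/\theta_t)\,d\nu+t/\theta_t-1 .$$
Indeed, the right side is stationary in $\theta_t$, so both sides have derivative $1/\theta_t$, and their difference vanishes at infinity. Let $t\downarrow0$. If $\gamma\le1$, then $\theta_t\to0$ and $t/\theta_t\to1-\gamma$. Otherwise $\theta_t\to\theta$. Hence
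$$\int\log x\,d\underline F_+=\begin{cases}\int\log s\,d\nu-\gamma c(\gamma),&\gamma\le1,\\ \log\theta+\int\log(1+s/\theta)\,d\nu-1,&\gamma>1.\end{cases}\tag{9}$$

*Step 2: Green's identity.* Let $\psi$ be smooth and compactly supported in $\mathbb C$. By (F1), a conformal change of variables and Green's identity on $\{\operatorname{Im}\zeta>\varepsilon\}$,
$$\iint_{\mathbb C^+}(\operatorname{Im}z-\varepsilon)_+\nabla^2\psi\,du\,dv=\int\psi(\omega(x+i\varepsilon))\,dx .$$
On $\{U<1\}$, Cauchy–Schwarz gives $|z|\le(1+\sqrt\gamma)|\omega|$. So dominated convergence lets us take $\varepsilon\downarrow0$.

Write $\omega=e^{t+i\varphi}$ and choose $\psi=f(t)e^{-t}\sin\varphi$, with $f$ smooth and compactly supported. Then $\nabla^2\psi=e^{-3t}(f''-2f')\sin\varphi$, and we obtain
$$\int(f''-2f')(1-U)_+\,dA=4\int f(\log|\omega|)\,d\underline F_+ .$$
The elementary integral
$$\frac2\pi\int_0^\pi k_s(re^{i\varphi})\sin^2\!\varphi\,d\varphi=\min(1,s^2/r^2)\tag{10}$$
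gives $\int(f''-2f')(1-U)\,dA=4\int f(\log s)\,d\nu$. Subtract the two identities. The function $a(t)=\frac4\pi\int_0^\pi(U-1)_+\sin^2\!\varphi\,d\varphi$ then satisfies
$$a''+2a'=4(\mu_1-\mu_2)$$
in the sense of distributions. Here $\mu_1$ is the image of $\underline F_+$ under $\log|\omega|$, and $\mu_2$ is the image of $\nu$ under $\log$.

*Step 3: integration.* The function $a$ and both measures vanish for large $t$. Also $a(t)=2(\gamma-1)_++O(e^t)$ as $t\to-\infty$. Integrating twice from $+\infty$ gives
$$2\int_{-T}^\infty a\,dt-a(-T)=4\int\max(t,-T)\,d(\mu_2-\mu_1)+4T(\gamma-1)_+ .$$
Letting $T\to\infty$,
$$2\int\log|\omega|\,d\underline F_+=2\int\log s\,d\nu+(\gamma-1)_+-\int\big\{(U-1)_+-(\gamma-1)_+\mathbf 1_{|\omega|<1}\big\}\,dA .$$
Substituting this and (9) into (8) proves (5) and (6).

Concavity follows because $U$ is linear in $H$. For continuity, note that $\theta$ and each $U(\omega)$ are continuous in $H$. Uniformly over $\mathcal P_\kappa$, the set $D$ is bounded, $v^2U\le\gamma\kappa^2$, and $U=\gamma+O(|\omega|)$ near zero. Dominated convergence applies. ∎

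### Proof of Theorem 2

The maximum defining $V$ exists by compactness. Lemma 1, applied at a maximizer, gives $\liminf M_{n,p}(\kappa)\ge V$.

For part 2, scale invariance and compactness reduce the claim to sequences with eigenvalues in $[1,\kappa]$ and $H_\Sigma\to H$. Put $d_i=q_i^T\Sigma q_i$. Given the first $n-m$ observations, $m\hat d_i/d_i\sim\chi_m^2$. Hence
$$\mathbf E\,\mathcal L(\hat\Sigma_{\rm split},\Sigma)\le p^{-1}\Big(\mathbf E\sum\log d_i-\log\det\Sigma\Big)+\frac2{m-2}.$$
For continuous $f$ with values in $[1,\kappa]$, we have $\log d_i\le\log f(l_i)+d_i/f(l_i)-1$, where the $l_i$ come from the first $n-m$ observations. By (F2), the upper limit of the risk is at most
$$\int(\log f+h/f-1)\,dF-\int\log s\,dH.$$
Letting $f\to h$ in $L^1(F)$ proves part 2, and hence part 1.

For part 3, the vector $(d_i)$ lies in the convex constraint set. Optimality of $\hat\lambda$ gives $\sum(1/\hat d_i-1/\hat\lambda_i)(d_i-\hat\lambda_i)\ge0$. Therefore
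$$p\{\mathcal L(\hat\Sigma_{\rm split},\Sigma)-\mathcal L(\hat\Sigma_\kappa,\Sigma)\}\ge\sum\{\hat\lambda_i/\hat d_i-1-\log(\hat\lambda_i/\hat d_i)\}\ge0.\qquad∎$$

### Properties of $P$

The following hold for every $\gamma$.

**(P1)** *$P$ is continuously differentiable, with $P'=\int_D\partial_sk_s\,dA$.* It is finite because $k_s-1=O(|\omega|)$ near zero and $v^2k_s\le s^2$. On bounded sets, $|\partial_sk_s|v^2|\omega|^{-4}\le C(|\omega-s|^{-1}+|\omega|^{-1})$ locally uniformly in $s$. These bounds are uniformly integrable.

**(P2)** *The derivative of $\gamma^{-1}\int\{(U-1)_+-(\gamma-1)_+\mathbf 1_{|\omega|<1}\}dA$ at $H$ in the direction $H'-H$ is $\int P\,d(H'-H)$.* This follows by dominated convergence, since $\{U=1\}$ has measure zero.

**(P3)** *$P$ is real analytic near each $s_1>0$ with $U(s_1)>1$.* By lower semicontinuity of $U$, the set $D$ contains a half-disc centred at $s_1$. For large $r$, (10) gives
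$$P(s)=1-\frac{s^2}{r^2}-2\log\frac rs-\int_{\{|\omega|<r\}\setminus D}(k_s-1)\,dA.\tag{11}$$
The last domain of integration stays away from $s_1$, so the integral is analytic there.

### Proof of Lemma 2

The set $D$ is nonempty, since $U=1$ at any nonreal $\omega(x)$. Thus the minimum of $P$ on $[a,b]$ is
$$P_0=\int P\,dH=\int_D(U/\gamma-1)\,dA>0.$$
Suppose that $U(y)\le1$ for some $y\in[a,b]$. Then $x=z(y)$ is finite, and direct calculation gives
$$z(\omega)-x=(\omega-y)^2G(\omega),\qquad G(\omega)=\int\frac{d\mu(s)}{\omega-s},$$
where $\mu=s^2(s-y)^{-2}\nu+(1-U(y))\delta_y$ is a probability measure on $[a,b]$. Setting $\omega=0$ shows that $x>0$.

*Step 1: a linear functional.* By the exponential representation of Stieltjes transforms (Aronszajn and Donoghue, 1956),
$$G(\omega)=\frac1{\omega-a}\exp\int_a^b\frac{\xi(s)\,ds}{\omega-s},\qquad0\le\xi\le1,$$
where $\xi=\mathbf 1_{G<0}$ almost everywhere off $\operatorname{supp}\mu$. For $f\in C^1[a,b]$ define
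$$\Lambda f=2f(y)-f(a)-\int_a^bf'\xi\,ds .$$
Let $\Phi=2\log(\omega-y)+\log G$, with principal branches on $\mathbb C^+$, so that $e^\Phi=z-x$. Then
$$\Lambda1=1,\qquad\Lambda\Big[\frac1{\omega-s}\Big]=\Phi'(\omega)=\frac{z'(\omega)}{z(\omega)-x},\qquad\Lambda\Big[\frac1s\Big]=\frac{1-\gamma}x\ge0.$$

We claim that $\Lambda f\ge0$ whenever $f\ge0$ and $f=0$ on $\operatorname{supp}H$. First, $f'=0$ almost everywhere on $\operatorname{supp}\mu$. To the left of this support $\xi=1$, and to its right $\xi=0$. On an interior gap $(s_1,s_2)$, the function $G$ is decreasing. So $\xi$ is the indicator of a final segment of the gap, and the gap contributes at most $f(s_2)$ to $\int f'\xi$. Thus $f(a)+\int f'\xi$ is bounded by a sum of values of $f$ at distinct points of $\operatorname{supp}H\cup\{y\}$. This sum is at most $f(y)$, which proves the claim.

*Step 2: choice of $f$.* Take $f=(1+2y/s)(P-P_0)$. Put $g(\omega)=\omega^2+2y\omega$ and $N=\Lambda[1+2y/s]\ge1$. We have
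$$\Lambda[g(s)/(\omega-s)]=g(\omega)\Phi'(\omega)-\Lambda[\omega+s+2y].$$
Taking imaginary parts gives
$$\Lambda[(1+2y/s)(k_s-1)]=1-N-v^{-1}\operatorname{Im}(g\Phi').$$
Integrate over $D$. The bounds in (P1) justify Fubini's theorem, and we get
$$0\le\Lambda f\le-NP_0-\frac4\pi I,\qquad I=\iint_D\operatorname{Im}(g\Phi')\frac v{|\omega|^4}\,du\,dv.\tag{12}$$

*Step 3: $I\ge0$.* Since $\arg G\in(-\pi,0)$,
$$2\arg(\omega-y)-\pi<\operatorname{Im}\Phi<2\arg(\omega-y).$$
Let $\beta=(\operatorname{Im}\Phi-\pi)_+-(-\operatorname{Im}\Phi)_+$. This function is bounded and locally Lipschitz. It is nonzero exactly where $\operatorname{Im}z<0$, that is, on $D$. The last display shows that $\beta>0$ forces $u<y$, and $\beta<0$ forces $u>y$.

Regard $g$ as a planar vector field. Then $\operatorname{Im}(g\Phi')=g\cdot\nabla\beta$ on $D$, and
$$\operatorname{div}\Big(\frac{v\,g}{|\omega|^4}\Big)=\frac v{|\omega|^4}\Big\{2\operatorname{Re}g'+\frac{\operatorname{Im}g}v-4\operatorname{Re}\frac g\omega\Big\}=\frac{2(u-y)v}{|\omega|^4}.$$
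Integrate by parts over $\{v>\varepsilon\}$. The boundary term is $O(\varepsilon^2\int|\beta||\omega|^{-4}du)$. It tends to zero, because near the origin $\beta=0$ if $\gamma<1$, and $\beta=O(|z|)=O(|\omega|^2)$ if $\gamma=1$. Hence
$$I=2\iint\beta\,(y-u)\frac v{|\omega|^4}\,du\,dv\ge0,$$
which contradicts (12). ∎

### Proof of Theorem 3

By (5), concavity and (P2), $H$ is least favourable exactly when its support points minimize $P$ over $[1,\kappa]$.

For such an $H$, Lemma 2 gives $U>1$ on $[1,\kappa]$. Let $b>\kappa$ be the first point with $U(b)\le1$. By (P3), $P$ is analytic on a neighbourhood of $[1,b)$. If the support were infinite, $P$ would be constant on $[1,b]$. Lemma 2, applied to this larger interval, would then give $U(b)>1$. So the support is finite.

Let $H_0$ and $H_1$ both be least favourable. Equality in the convexity inequality for (5) forces $(U_0-1)(U_1-1)\ge0$ on $\mathbb C^+$. Both functions decrease strictly in $v$, so $\{U_0<1\}=\{U_1<1\}$. By (F1), $z_1\circ z_0^{-1}$ is an automorphism of $\mathbb C^+$. It equals $\zeta+O(1)$ at infinity, so $z_1-z_0$ is constant. Stieltjes inversion gives $H_0=H_1$.

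Finally, if the support omitted $1$ or $\kappa$, a small rescaling would produce a second maximizer. ∎

### Proof of Theorem 4

*Step 1: the first variation.* In this step $\gamma>1$ and $H\in\mathcal P_\kappa$ are arbitrary. Rescale so that $\theta=1$, and let $[a,b]$ be the rescaled interval $[1,\kappa]$. Put
$$\sigma=\frac s{1+s},\qquad\lambda=\frac{\gamma-1}{\int\sigma(1-\sigma)\,d\nu}.$$
Then $\int\sigma\,d\nu=1$ and $\int(1-\sigma)\,d\nu=\gamma-1$. Cauchy–Schwarz gives $\lambda\ge\gamma$.

In (6), the partial derivative of $\gamma R_\gamma$ in $\log\theta$ is $\gamma-1$. By (3), a perturbation $\dot\nu$ changes $\log\theta$ at rate $\int\sigma\,d\dot\nu/\int\sigma(1-\sigma)\,d\nu$. By (P2), the derivative of $R_\gamma$ in the direction $H'-H$ is therefore $\int W\,d(H'-H)$, where $W=\lambda\sigma+\log\sigma-P$. The set $D$ contains a half-disc about zero, so (11) gives, up to an additive constant,
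$$W=K+\lambda\sigma-\log\sigma+2\log(1-\sigma),\qquad K(s)=\int_{\mathbb C^+\setminus D}k_s\,dA .$$

If $H$ is a point mass, then $W$ is analytic on an interval $(0,s_1)$ containing the atom, and is unbounded at zero. So $W$ is not constant on $[a,b]$, and $R_\gamma$ is not identically zero on $\mathcal P_\kappa$. Since $R_\gamma\ge0$ by Lemma 1,
$$\text{no point mass is least favourable.}\tag{13}$$
By Theorem 3, (13) also holds for $\gamma\le1$.

*Step 2: bounds on $K$.* Put $w=1+1/\omega$, so that $k_s=|\omega|^{-2}\sigma^2|1-\sigma w|^{-2}$. By Cauchy–Schwarz,
$$1\le U\,|\omega|^2\!\int|1-\sigma w|^2d\nu=U\{1+(\gamma-1)|\omega|^2(1-|w|^2/\lambda)\}.$$
Hence $|w|\le1/\varepsilon$ off $D$, where $\varepsilon=\lambda^{-1/2}$. The first two derivatives of $\sigma^2|1-\sigma w|^{-2}$ in $\sigma$ have the signs of
$$1-\sigma\operatorname{Re}w\qquad\text{and}\qquad1-3\sigma^2|w|^2+2\sigma^3|w|^2\operatorname{Re}w.$$
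So, as a function of $\sigma$, $K$ is nondecreasing on $(0,\varepsilon]$ and convex on $(0,\varepsilon/2]$.

Also $sK'(s)\ge-1$ for all $s$. Indeed, substituting $s/\bar\omega=X+iY$, the negative part of $s\,\partial_sk_s$ has total $A$-integral
$$\frac8\pi\int_1^\infty\!\!\int_0^\infty\frac{(X-1)Y^2\,dY\,dX}{(X^2+Y^2)\{(X-1)^2+Y^2\}^2}=\int_1^\infty\frac{2\,dX}{(2X-1)^2}=1 .$$

*Step 3: the shape of $W$.* Now let $\gamma\ge12$, so that $\lambda\ge12$, and put $\sigma_+=1-4/\lambda$. As a function of $\sigma$, $W$ is strictly convex on $(0,\varepsilon/2]$. Moreover
$$s\,dW/ds=sK'(s)+\chi(\sigma),\qquad\chi(\sigma)=\lambda\sigma(1-\sigma)-1-\sigma.$$
The concave function $\chi$ satisfies $\chi(\varepsilon/2)>0$, $\chi(\varepsilon)>1$ and $\chi(\sigma_+)=2-12/\lambda\ge1$. By Step 2, $W$ has positive derivative on $[\varepsilon/2,\sigma_+)$. Hence on $(0,\sigma_+]$ it first strictly decreases and then strictly increases.

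Let $H$ be least favourable, so that its support points maximize $W$ on $[a,b]$. If $\sigma(b)\le\sigma_+$, these points must be endpoints, and (13) finishes the proof.

Suppose instead that $\sigma(b)>\sigma_+$. The number $1/\lambda$ is a weighted mean of $\sigma$ over the support, so $\sigma(a)\le1/\lambda<\sigma_+$. Thus $W\ge W|_{\sigma_+}$ on the support. Monotonicity of $K$ gives, for $\lambda\ge12$,
$$W|_{\varepsilon}-W|_{1/(2\lambda)}\ge\sqrt\lambda-\tfrac12-\log(2\sqrt\lambda)+2\log(1-\lambda^{-1/2})>0 .$$
Therefore every support point has $\sigma<1/(2\lambda)$ or $\sigma\ge\sigma_+$. It follows that
$$\gamma-1=\lambda\int\sigma(1-\sigma)\,d\nu\le\tfrac12(\gamma-1)+4,$$
contradicting $\gamma\ge12$. ∎

### Proof of Theorem 5

First let $\gamma\le1$. Write $J=\int(U-1)_+dA$ and $L=\log\kappa$. For $\rho\in[0,1)$ put $T=L/(1-\rho)$, and rescale so that $\tau=\log s$ ranges over $[\rho T,T]$. With $\omega=e^{t+i\varphi}$,
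$$k_s(\omega)=\mathbf 1_{t<\tau}+j_\varphi(t-\tau),\qquad j_\varphi(x)=|e^{x+i\varphi}-1|^{-2}-\mathbf 1_{x<0}.$$
Uniformly in $\varphi\in(0,\pi)$, we have $|j_\varphi|\le Ce^{-|x|}$ for $|x|\ge1$, and $-1\le j_\varphi\le C/(x^2+\varphi^2)$ for $|x|\le1$. Also $\int j_\varphi\,dx=(\pi-\varphi)\cot\varphi$. Consequently
$$\int_{-1}^1j_\varphi\,dx=\frac\pi\varphi+O(1),\qquad\int|j_\varphi|\,dx=\frac\pi\varphi+O(1),\qquad\int(|x|+x^2)|j_\varphi|\,dx\le\frac C\varphi.\tag{14}$$

*Lower bound on $J$.* Fix $\rho>0$, and let $E=\{\rho T-1<t<T+1,\ \varphi<3\pi/t\}$. Uniformly in $\tau\in[\rho T,T]$, and up to errors $O(T^{-3})$,
$$A(E\cap\{t<\tau\})=18\pi^2\{(\rho T)^{-2}-\tau^{-2}\},\qquad\int_Ej_\varphi(t-\tau)\,dA\ge18\pi^2\tau^{-2}.$$
To the same accuracy, $\int_Ek_s\,dA\ge18\pi^2(\rho T)^{-2}$ and $A(E)=18\pi^2\{(\rho T)^{-2}-T^{-2}\}$. So for every $H$,
$$J\ge\int_E(U-1)\,dA\ge\frac{18\pi^2(1-\rho)^2}{L^2}\Big(1-\frac{1-\gamma}{\rho^2}\Big)-O(L^{-3}).$$
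Take $\rho=(1-\gamma)^{1/3}$ if $\gamma<1$. If $\gamma=1$, let $\rho\downarrow0$ after $L\to\infty$.

*Upper bound on $J$.* Take $\rho=(1-\gamma)^{1/3}$. Under $\nu$, give $\tau$ the density $3\tau^2/T^3$ on $[\rho T,T]$, which has total mass $\gamma$. If $\bar t$ is the point of this interval nearest to $t$, then
$$T^3(U-1)=-\bar t^{\,3}+3\int_{\rho T}^Tj_\varphi(t-\tau)\,\tau^2d\tau .$$
Suppose that $|t-\bar t|\le1$ and $t$ exceeds a large constant. By (14), the right side is at most $\alpha/\varphi-\beta$, where $\alpha=3\pi t^2+O(t)$ and $\beta=t^3+O(t^2)$. Then
$$\frac4\pi\int_0^\infty\varphi^2\Big(\frac\alpha\varphi-\beta\Big)_+d\varphi=\frac{2\alpha^3}{3\pi\beta^2}=18\pi^2+O(1/t).$$
Bounded values of $t$ contribute $O(1)$ to $T^3J$. So does the range $|t-\bar t|>1$, where the integral term is at most $C(1+\bar t^{\,2})e^{-|t-\bar t|}$. Thus $T^3J\le18\pi^2L+O(\log L)$. This matches the lower bound, and (5) gives the expansion.

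*Number of atoms.* Suppose $\nu$ has $k$ atoms $s_i$ with masses $\gamma_i$. Then $(U-1)_+\ge\sum(\gamma_ik_{s_i}-1)_+$. Applying (5) to point masses gives
$$J\ge\sum\gamma_ic(\gamma_i)\ge\tfrac12\sum\gamma_i^2\ge\gamma^2/(2k).$$
At the optimum $J=O(L^{-2})$, so $k$ is at least of order $L^2$.

*The case $\gamma>1$.* Let $\nu_0$ be the leftmost part of $\nu$ of mass $\gamma-1$. By (10) and Jensen's inequality, $\frac2\pi\int(U-1)_+\sin^2\!\varphi\,d\varphi\ge\nu_0(s>r)$. So the $A$-integral in (6) is at least $2\int\log(s/\theta)\,d\nu_0$. Since $\theta\le(\gamma-1)\kappa$,
$$\gamma R_\gamma(H)\le\gamma c(\gamma)+\int\log(\theta/s)\,d\nu_0\le\gamma+(\gamma-1)L.$$

Conversely, take $H=(1-q)\delta_1+q\delta_\kappa$ with $\gamma q>1$. Then $U>1$ for $|\omega|<(\sqrt{\gamma q}-1)\kappa$, so $|\omega(x)|$ and $\theta$ are at least this large. Since $x\le(1+\sqrt\gamma)^2\kappa$, the ratio $h/\kappa$ is bounded away from zero. Thus $R_\gamma(H)\ge(1-q)L-O(1)$. Let $q\downarrow1/\gamma$. ∎

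### Proof of Theorem 6

The eigenvalues of $\hat\Sigma_{\rm cond}$ are $\hat\lambda_i=\min\{\max(l_i,\tau),\tau'\}$, where $\tau'=\kappa_{\max}\tau$. The constraint set is a cone, so optimality of the scale gives $\sum l_i/\hat\lambda_i=p$.

*Part 1.* Use the prior of Lemma 1 with $H$ least favourable. If the claim fails, (4) gives $\mathbf E\,\mathcal L(\hat\Sigma_{\rm cond},\bar\Sigma)\to0$ along a subsequence. Pass to a further subsequence and an outcome on which this loss tends to zero, the convergence in Lemma 1 holds, $l_1$ is bounded, and $\tau,\tau'$ converge in $[0,\infty]$.

Then $\hat\lambda_i/\bar d_i\to1$ outside a set of $o(p)$ indices. So $h$ agrees $F$-almost everywhere with a truncation of $x$, and we may take $h\ge1$ to be nondecreasing and Lipschitz. Also $\lim\tau'\ge1$, so the ratios $l_i/\hat\lambda_i$ are bounded. Hence $\int x/h\,dF=1$.

Let $\Theta=\int h(x)(x-\zeta)^{-1}dF$ and $\Psi=\int x(x-\zeta)^{-1}dF$. By (2), $(1+\gamma\Theta)(1-\gamma\Psi)=1$. Expanding at infinity shows that, for polynomials $f$,
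$$\int f(x)\{x-h(x)\}\,dF=\gamma\iint\frac{f(x)-f(x')}{x-x'}\,h(x)\,x'\,dF(x)\,dF(x').$$
The diagonal has measure zero, so the identity extends to Lipschitz $f$ by approximation. For $f=1/h$, the left side is zero and the right integrand is nonpositive. So $h$ is constant $F$-almost everywhere.

The expansion of (2) also gives $\int h\,dF=\int x\,dF=\int s\,dH$ and $\int xh\,dF=\int s^2dH$. Thus $H$ has variance zero, contradicting (13).

*Part 2.* The bound $V(\kappa,1)\le1$ follows from (5). Fix $\varepsilon\in(0,1)$. Let $\Sigma$ be diagonal, with $\lfloor\varepsilon p\rfloor$ entries equal to $1$ and the rest equal to $\kappa$.

If $\tau\ge\sqrt\kappa$, then $\hat\Sigma_{\rm cond}^{-1}\Sigma$ has at least $\lfloor\varepsilon p\rfloor$ eigenvalues no larger than $\kappa^{-1/2}$. The loss is then at least $\varepsilon(\frac12\log\kappa-1)+o(1)$.

If $\tau<\sqrt\kappa$, then $\hat\Sigma_{\rm cond}\preceq S+\sqrt\kappa I$. Let $\kappa S_0$ be the block of $S$ belonging to the entries $\kappa$. A diagonal block of an inverse dominates the inverse of that block, so
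$$p^{-1}\mathrm{tr}(\hat\Sigma_{\rm cond}^{-1}\Sigma)\ge p^{-1}\mathrm{tr}(S_0+\kappa^{-1/2}I)^{-1}.$$
By the Marčenko–Pastur law with ratio $1-\varepsilon$, the right side converges to a limit that tends to $(1-\varepsilon)/\varepsilon$ as $\kappa\to\infty$.

Since $t-1-\log t\ge t/2-\log2$, the two cases together give
$$\liminf_{\kappa\to\infty}V_{\rm cond}(\kappa,1)\ge\frac{1-\varepsilon}{2\varepsilon}-\log2.$$
Let $\varepsilon\downarrow0$. ∎
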